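# Superposition under weight decay: from memorized samples to learned features

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of superposition mostly assume unlimited training data. Experiments on Anthropic's toy model show that small datasets are instead memorized, with samples taking the place of features. Here we prove how the model passes from one behavior to the other. We train the tied ReLU model with weight decay on $T$ samples of $n$ i.i.d. bounded features. The firing probability $p$ tends to zero, with $p\min(n,T)\gg\log(n+T)$. The solution is governed by the effective number of features
$$N=(n^{-1/2}+T^{-1/2})^{-2}.$$
At widths far above $pN\log(1/p)$, the least squared weight norm that fits the data to vanishing relative error is $(1+o(1))N$. At widths far below it, weights of that order fit a vanishing fraction of the data. In the wide regime, with weight decay scaled to match this norm, we find the training outputs and the feature norms of every global minimizer to leading order. When $T$ is proportional to $n$, the representation vectors lie approximately in $o(n)$ dimensions, even without a bottleneck. As the weight decay then tends to zero, the relative test loss of every minimizer is at least $(1-N/n)^2$, and asymptotic minimizers attain this value. It decays as $4n/T$, although the data are noiseless and all features are equally frequent.

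## 1 Introduction

A neural network can represent more features than it has dimensions by giving them overlapping directions and removing the interference with a nonlinearity. Elhage et al. (2022) demonstrated this mechanism, superposition, in a small autoencoder. Their toy model has since been used to explain why the loss of language models falls with width (Liu et al., 2025).

Guo, Liu and Gore (2026) recently described the model when the width and the number of features are both large. With $\bar E=pn$ active features per input, their approximation and experiments place a transition from partial to full representation at width of order $\bar E\log(n/\bar E)$. They draw fresh data at every training step, and list finite datasets among the limitations of their analysis. Finite data change the picture. Henighan et al. (2023) observed that on a small dataset the objects in superposition are the training samples, and that features appear only as the dataset grows. A scaling theory built on superposition must account for this second axis. We therefore ask: **How many samples does it take for features to replace memorized samples, and what are the representation, the test loss and the critical width along the way?**

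We answer this question for the toy model with weight decay and uniform independent features, in the sparse limit. One might expect the model to choose the cheaper of two solutions, storing $T$ samples or storing $n$ features, and to switch at $T=n$. It does better than both. The two kinds of storage reinforce each other, and at $T=n$ their combination costs a quarter as much as either. The price is paid on fresh inputs, where only the feature part contributes signal. This yields an explicit learning curve with a $1/T$ tail. Our lower bounds assume no symmetry of the weights and no Gaussian form of the interference.

## 2 Toy model

We use the model of Guo et al. (2026). An input $x\in\mathbb R^n$ has independent coordinates $x_i=u_iv_i$. Here $u_i$ is Bernoulli$(p)$, and $v_i$ is independent of it, with a fixed law on $[0,2]$ and mean $\bar v>0$. A model of width $m$ consists of $W=(w_1\ \cdots\ w_n)\in\mathbb R^{m\times n}$ and $b\in\mathbb R^n$. Its output and test loss are
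$$y(x)=[W^\top Wx+b]_+,\qquad \mathcal L=\tfrac1n\,\mathbb E_x\|y(x)-x\|^2 .$$
The zero model has loss $\mathcal L_0=p\,\mathbb E v^2$.

Let the columns of $X\in\mathbb R^{n\times T}$ be $T$ independent inputs $x^\mu$, and let $Y$ hold the corresponding outputs. Training minimizes
$$F(W,b)=\frac{\hat{\mathcal L}}{\mathcal L_0}+\lambda\frac{\|W\|_F^2}{n},\qquad \hat{\mathcal L}=\frac{\|Y-X\|_F^2}{nT}.\tag{1}$$
The biases are not penalized.

Write $\xi^\mu=x^\mu-p\bar v\mathbf 1$ for the centered samples and $\Xi$ for their matrix. Define
$$S=nT\mathcal L_0,\qquad \sigma=\sqrt{\mathcal L_0}\,(\sqrt n+\sqrt T),\qquad N=\frac S{\sigma^2}=\frac{nT}{(\sqrt n+\sqrt T)^2}.\tag{2}$$
To leading order, $S$ is the squared Frobenius norm of $\Xi$ and $\sigma$ is its operator norm, so $N$ is its stable rank. We call $q^\mu=W\xi^\mu/\sigma$ the *memory vector* of sample $\mu$, and set $Q=W\Xi/\sigma$.

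All results concern the limit
$$p\to0,\qquad \frac{p\min(n,T)}{\log(n+T)}\to\infty,\qquad \frac{\lambda N}{n}\to\kappa\in(0,\infty).\tag{3}$$
If $T/n$ has a positive limit, any fixed $\lambda>0$ satisfies the last condition. If $T\ll n$, it requires $\lambda$ of order $n/T$. We put
$$a=[1-\kappa/2]_+,\qquad m^*=pN\log(1/p).$$
Limits of random quantities are in probability. A *near-minimizer* is a data-dependent sequence of models with $F\le\inf F+o(1)$. Global minimizers are near-minimizers.

## 3 Results

Sections 3.1 and 3.2 treat wide models, $m\gg m^*$, giving first the representation and then the test loss. Section 3.3 shows that $m^*$ is the right scale of width. Proofs are in Appendix A.

### 3.1 Dataset size moves the representation from samples to features

> **Key result 1:** A wide model fits the data with squared weight norm $N$, and with no less. Under weak weight decay, typical representation vectors have norm $\sqrt T/(\sqrt n+\sqrt T)$ and typical memory vectors have norm $\sqrt n/(\sqrt n+\sqrt T)$. The two norms add up to one.

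**Theorem 1.** Assume (3) and $m/m^*\to\infty$.

(a) Every sequence of models with $\hat{\mathcal L}=o(\mathcal L_0)$ has $\|W\|_F^2\ge(1-o(1))N$. Some such sequence has $\|W\|_F^2=(1+o(1))N$.

(b) We have $\inf F\to1-a^2$. Every near-minimizer satisfies $\|Y-aX\|_F^2=o(S)$ and $\|W\|_F^2=(a+o(1))N$.

**Theorem 2.** Under the same assumptions, every near-minimizer has the following properties.

(a) The norms are uniform:
$$\frac1n\sum_i\Big|\frac nN\|w_i\|^2-a\Big|\to0,\qquad \frac1T\sum_\mu\Big|\frac TN\|q^\mu\|^2-a\Big|\to0.$$

(b) The representation vectors are built from the memory vectors:
$$\sum_i\Big\|w_i-\frac1\sigma\sum_\mu\xi_i^\mu q^\mu\Big\|^2=o(N).$$

(c) If $T/n\to\tau\in(0,\infty)$, there is a subspace $V\subset\mathbb R^m$ of dimension $o(n)$ with $\sum_i\operatorname{dist}(w_i,V)^2=o(n)$.

By definition $q^\mu=\sigma^{-1}\sum_i\xi_i^\mu w_i$, so part (b) makes features and samples symmetric. For all but a vanishing fraction of pairs $(i,\mu)$, part (a) gives
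$$\|w_i\|+\|q^\mu\|=\sqrt a+o(1).$$
When $T\ll n$ the samples carry the whole sum, and when $T\gg n$ the features do.

To see where $N$ comes from, consider the Gram matrix $G=W^\top W$, whose trace is the squared weight norm. The identity costs $n$. Now try $G$ proportional to $\Xi\Xi^\top$. An entry of $\Xi\Xi^\top\Xi$ is a sum over walks of length three between a feature and a sample. Two families of walks carry the signal $\Xi_{i\mu}$: those that return to the feature, and those that return to the sample. Their weights are $T\mathcal L_0$ and $n\mathcal L_0$, and they add. The other walks give small crosstalk, which the ReLU removes with a small negative bias. This solution costs $nT/(n+T)$.

Higher powers of $\Xi\Xi^\top$ concentrate $G$ at the upper edge of the sample spectrum and lower the cost to $N$. The converse is that no other use of the ReLU does better, including any that sacrifices some features or samples.

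Theorem 2(c) identifies a cause of superposition that needs no bottleneck. Take $a>0$ and $m\ge n$, so that every feature could have its own axis. Almost all $n$ features receive vectors of order one, yet these vectors crowd into $o(n)$ dimensions.

### 3.2 The test loss decays inversely with the dataset size

> **Key result 2:** For a wide model under weak weight decay, the best test loss among near-minimizers is $\mathcal L_0(1-N/n)^2$. For large $T/n$ this is approximately $4\mathcal L_0\,n/T$.

**Theorem 3.** Assume (3) and $m/m^*\to\infty$. Every near-minimizer satisfies
$$\mathcal L/\mathcal L_0\ \ge\ (1-aN/n)^2-o(1),$$
and some near-minimizer satisfies $\mathcal L/\mathcal L_0=(1-aN/n)^2+o(1)$.

Training activations are reproduced with gain $a$. A fresh activation reaches its own output only with gain $\|w_i\|^2\approx aN/n$. For fixed $\lambda$ and $T/n\to\tau\in(0,\infty)$, the learning curve is therefore
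$$\ell(\tau,\lambda)=\Big(1-\gamma\big[1-\tfrac12\lambda\gamma\big]_+\Big)^2,\qquad \gamma=\frac{\tau}{(1+\sqrt\tau)^2}.$$
Letting $\lambda\to0$ afterwards gives
$$\ell(\tau,0^+)=\frac{(1+2\sqrt\tau)^2}{(1+\sqrt\tau)^4}\ \sim\ \frac4\tau\qquad(\tau\to\infty).\tag{4}$$

The ReLU is responsible for this tail. A linear autoencoder of full width with vanishing weight decay projects onto the span of the data, and its relative test loss is $[1-\tau]_+$. At $T=n$ it has learned every feature. The ReLU model at $T=n$ still has at least $9/16$ of the loss of the zero model.

Strong weight decay makes the curve non-monotone. For $\lambda>1$ it is lowest at $\tau=(\sqrt\lambda-1)^{-2}$. For $\lambda>2$ the representation vanishes continuously at $\tau=(\sqrt{\lambda/2}-1)^{-2}$, beyond which the data are too expensive to store.

### 3.3 Finite data lower the critical width

> **Key result 3:** With squared weight norm of order $N$, the critical width has order $pN\log(1/p)$.

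**Theorem 4.** Assume (3) and $m/m^*\to0$. For each fixed $R$, uniformly over models with $\|W\|_F^2\le RN$, we have $\hat{\mathcal L}\ge(1-o(1))\mathcal L_0$. Consequently $\inf F\to1$, and every near-minimizer has $\|W\|_F^2=o(N)$ and $\mathcal L\ge(1-o(1))\mathcal L_0$.

Theorems 1 and 4 together fix the order of the critical width, including its logarithm. For $T\gg n$ it is $\bar E\log(n/\bar E)$, the scale predicted by Guo et al. (2026). For $T\ll n$ it is $pT\log(1/p)$. The number of features per sample is then replaced by the number of samples per feature.

## 4 Related works

The closest works are Guo et al. (2026), whose model and width scale we use, and Henighan et al. (2023). The latter found the passage from samples to features experimentally, and proposed viewing memorization as superposition of data points. Cowsik et al. (2024) analyze the population loss under a symmetry ansatz, and Basu Roy Chowdhury and Weiner (2026) prove population bounds for closely related autoencoders. Garg et al. (2026) and Ivanitskiy et al. (2026) study when sparse vectors can be read out of superposition. None of these gives a learning curve in the dataset size.

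Linear autoencoders are solved by principal components, with or without weight decay (Baldi and Hornik, 1989; Kunin et al., 2019). Cui and Zdeborová (2023) use the replica method to obtain learning curves for denoising autoencoders with few hidden units. Saul (2022) studies the representation of a sparse matrix as the positive part of a low-rank one.

Several of our tools are borrowed. Bounding a trace-norm class by contraction and an operator norm follows Srebro and Shraibman (2005). Lemma 1 is a variant of the contraction principle of Ledoux and Talagrand (1991), with monotone maps in place of symmetric variables, which preserves the constant. Montanari and Sen (2016) construct semidefinite solutions from the edge of a random spectrum. The rounding in Appendix A.7 follows the inner-product sketches of Alon and Klartag (2017).

## 5 Discussion

The results share one cause. Sampling gives some directions of feature space more variance than they have in the population. Weight decay favors these directions, and the ReLU lets the model use only them, because it removes the crosstalk that results. For $T\gg n$ the excess variance is of relative size $2\sqrt{n/T}$. The feature gains fall short by the same amount, and its square is the tail in (4).

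The analysis has limits. Features are independent and equally frequent. We do not resolve the window $m\asymp m^*$, where Guo et al. observe partial representation. We describe minimizers and not the path of training. The test loss is bounded below for every minimizer, but the matching upper bound is proved only for the near-minimizers that we construct. Finally, we give no convergence rate, and (4) takes the sparse limit before the limits in $\lambda$ and $\tau$.

The most direct test of the theory is the feature norm, which should equal $1/2$ at $T=n$ for very sparse data, large width and weak weight decay. The main open problem is the learning curve for power-law firing probabilities.

## A Theoretical analysis

### A.1 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ the nuclear norm, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. "With high probability" means with probability tending to one. Note that $S\asymp pnT$, $\sigma^2\asymp p(n+T)$ and $N\asymp\min(n,T)$. Put $\Sigma=\Xi\Xi^\top/\sigma^2$.

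Each claim says that, for every fixed tolerance, some event has high probability. It therefore suffices to argue along subsequences with $T/n\to\tau\in[0,\infty]$. We use four standard facts.

**(P1) Row and column sums.** By Bernstein's inequality and (3), with high probability every row of $X$ has squared norm $(1+o(1))S/n$ and every column has squared norm $(1+o(1))S/T$. Also $X$ has $O(S)$ nonzero entries and $\sum_{i,\mu}|\Xi_{i\mu}|=O(S)$. Deterministically, $\|X-\Xi\|_F^2\le pS$.

**(P2) Operator norm.** The entries of $\Xi$ are independent, centered, bounded by 2, and have variance at most $\mathcal L_0$. For such a matrix, Theorem 4.9 of Latała et al. (2018) gives, for every integer $k\ge1$,
$$(\mathbb E\|\Xi\|^{2k})^{1/2k}\le(nT)^{1/2k}(\sigma+C\sqrt k),$$
with $C$ universal. Choose $\log(n+T)\ll k\ll\sigma^2$. Then $\|\Xi\|\le(1+o(1))\sigma$, both in mean and with high probability.

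**(P3) Spectrum.** The empirical law of the $\min(n,T)$ squared singular values of $\Xi/\sigma$ converges to a deterministic law $\nu$ on $[0,1]$ whose support contains 1. For $0<\tau<\infty$, $\nu$ is a rescaled Marchenko–Pastur law and has no atoms (Bai and Silverstein, 2010, Theorem 3.10). The Lindeberg condition there holds because the entries are bounded and $pn\to\infty$. For $\tau\in\{0,\infty\}$ we have $\nu=\delta_1$, since the mean of these values tends to 1 and their maximum is at most $1+o(1)$. By (P2), moments converge too.

**(P4) Concentration** (Klein and Rio, 2005, Theorem 1.1). Let $U=\sup_f\sum_ef_e(\zeta_e)$ over a countable class. Suppose the $\zeta_e$ are independent, $|f_e|\le1$, $\mathbb Ef_e(\zeta_e)=0$, and each sum has variance at most $V_0$. Then
$$\Pr[U\ge\mathbb EU+t]\le\exp\Big(-\frac{t^2}{2V_0+4\mathbb EU+3t}\Big).$$

### A.2 A contraction principle for monotone maps

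**Lemma 1.** Let $\zeta_1,\dots,\zeta_k$ be independent, centered and bounded. Let $\mathcal A\subset\mathbb R^k$ be bounded, and let each $\phi_e$ be nondecreasing and 1-Lipschitz. Then
$$\mathbb E\sup_{A\in\mathcal A}\sum_e\zeta_e\phi_e(A_e)\le\mathbb E\sup_{A\in\mathcal A}\sum_e\zeta_eA_e .$$

*Proof.* By approximation we may take $\mathcal A$ finite. Replace one $\phi_e$ at a time by the identity, conditioning on the other variables. It suffices to show that, for any function $c$ on $\mathcal A$,
$$\mathbb E\max_A\,[c(A)+\zeta\phi_e(A_e)]\le\mathbb E\max_A\,[c(A)+\zeta A_e].$$

For each value of $\phi_e(A_e)$, keep one element $A$ with the largest $c(A)$. This leaves the left side unchanged. Let $A(\zeta)$ be a kept element that attains the maximum on the left.

The number $\phi_e(A(\zeta)_e)$ is a slope of a convex function of $\zeta$, so it is nondecreasing in $\zeta$. Kept elements have distinct values of $\phi_e(A_e)$, and $\phi_e$ is nondecreasing. Hence $A(\zeta)_e$ is nondecreasing too. Since $z-\phi_e(z)$ is nondecreasing, so is $\psi(\zeta)=A(\zeta)_e-\phi_e(A(\zeta)_e)$. Therefore
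$$\mathbb E\,\zeta\psi(\zeta)=\mathbb E\,\zeta(\psi(\zeta)-\psi(0))\ge0 .$$
Evaluating the right side at $A(\zeta)$ finishes the proof. ∎

From now on $\phi(z)=\min([z]_+,2)$, applied entrywise.

**Lemma 2.** Fix $R,\varepsilon>0$ and $\delta\in(0,1]$. With high probability,
$$\langle\Xi,\,D\,\phi(A+b\mathbf 1^\top)\,D'\rangle\le\sigma\|DAD'\|_*+\varepsilon S$$
for all $A$ with $\|A\|_*\le R\sigma N$, all $b\in\mathbb R^n$, and all diagonal $D,D'$ with diagonal entries in $\{1,1+\delta\}$.

*Proof.* Entries of $A$ are at most $R\sigma N$ in absolute value, so we may assume $|b_i|\le R\sigma N+2$. Round each $b_i$ to a multiple of a small constant $\varepsilon'$. By (P1), the left side changes by $O(\varepsilon'S)$. Round $\sigma\|DAD'\|_*/S\le4R$ up to a multiple $\rho$ of $\varepsilon'$. The number of choices of $(b,D,D',\rho)$ is
$$\exp\big(O(n\log(n+T)+T)\big)=e^{o(S)}.$$

Fix one choice, and write $d_{i\mu}=D_{ii}D'_{\mu\mu}$. The maps $\phi_{i\mu}(z)=d_{i\mu}\,\phi(z/d_{i\mu}+b_i)$ are nondecreasing, 1-Lipschitz and bounded by 8. The left side is at most
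$$U=\sup_{\|A'\|_*\le\rho S/\sigma}\ \sum_{i,\mu}\Xi_{i\mu}\phi_{i\mu}(A'_{i\mu}).$$
Lemma 1 and (P2) give $\mathbb EU\le(\rho S/\sigma)\,\mathbb E\|\Xi\|\le\rho S+o(S)$.

The summands are bounded by 16, and each sum has variance at most $64S$. By (P4), $\Pr[U\ge\mathbb EU+\varepsilon'S]\le e^{-cS}$ for a constant $c>0$. Take a union bound over the choices, with $\varepsilon'$ small enough. ∎

### A.3 Lower bounds on the objective and the test loss

Fix $R$. Call a model *bounded* if $\|W\|_F^2\le RN$ and $\|Y\|_F^2\le RS$. For $R$ large enough, with high probability every model with $F\le2$ is bounded. The zero model has $F\to1$, so near-minimizers are bounded. The error terms below are uniform over bounded models.

The preactivations on the training set are
$$Z=\sigma W^\top Q+b'\mathbf 1^\top,\qquad b'=b+p\bar v\,W^\top W\mathbf 1 .$$
Set $\bar Y=\phi(Z)$. By (P2), $\|Q\|_F\le(1+o(1))\|W\|_F$. Apply Lemma 2 to $A=\sigma W^\top Q$. Using $\|DW^\top QD'\|_*\le\|WD\|_F\|QD'\|_F$ and $\|X-\Xi\|_F^2\le pS$, we obtain
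$$\frac{\langle X,D\bar YD'\rangle}{S}\le\frac{\|WD\|_F\|QD'\|_F}{N}+o(1).\tag{5}$$
Put $c=\langle X,\bar Y\rangle/S\ge0$ and $\omega=\|W\|_F^2/N$. With identity matrices for $D$ and $D'$, (5) gives
$$c\le\frac{\|W\|_F\|Q\|_F}{N}+o(1)\le\omega+o(1).\tag{6}$$

The entries of $X$ are at most 2, so $\|Y-X\|_F^2\ge\|Y-\bar Y\|_F^2+\|\bar Y-X\|_F^2$. Since $\|X\|_F^2=(1+o(1))S$,
$$\|\bar Y-X\|_F^2=\|\bar Y-cX\|_F^2+(1-c)^2S+o(S).$$
Also $(1-c)^2+\kappa c\ge1-a^2+(c-a)^2$ for $c\ge0$. Combining these,
$$F\ge1-a^2+(c-a)^2+\kappa(\omega-c)+\frac{\|Y-\bar Y\|_F^2+\|\bar Y-cX\|_F^2}{S}-o(1).\tag{7}$$

**Lemma 3.** Every model satisfies $\mathcal L/\mathcal L_0\ge(1-p)\,[1-\|W\|_F^2/n]_+^2$.

*Proof.* On a fresh input, $y_i=[\|w_i\|^2x_i+\eta_i]_+$ with $\eta_i$ independent of $(u_i,v_i)$. If $u_i=0$, the error is $t=[\eta_i]_+$. If $u_i=1$, the error is at least $[z-t]_+$, where $z=(1-\|w_i\|^2)v_i$. For all $t\ge0$,
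$$(1-p)t^2+p[z-t]_+^2\ge p(1-p)[z]_+^2 .$$
So feature $i$ contributes at least $(1-p)\mathcal L_0[1-\|w_i\|^2]_+^2$. Average over $i$ and apply Jensen's inequality. ∎

### A.4 Powers of the sample covariance

**Lemma 4.** Fix an integer $j\ge1$. There is a constant $\alpha_j>0$ such that

(a) $\sum_{i,\mu}\big((\Sigma^j\Xi)_{i\mu}-\alpha_j\Xi_{i\mu}\big)^4=o(S)$;

(b) $\sum_{i\ne i'}(\Sigma^j)_{ii'}^4=o(n)$ and $\sum_i\big((\Sigma^j)_{ii}-\tfrac1n\operatorname{tr}\Sigma^j\big)^2=o(n)$;

(c) $\operatorname{tr}\Sigma^j/(\alpha_jN)\to\rho_j:=\int t^j\,d\nu\big/\int t^{j+1}\,d\nu$.

Moreover, $\rho_j\to1$ as $j\to\infty$.

*Proof.* Constants may depend on $j$. Let $d=n+T$ and
$$M=\frac1\sigma\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix}.$$
The event $\mathcal E=\{\|M\|\le2\}$ has high probability. We have $(\Sigma^j\Xi)_{i\mu}=\sigma(M^{2j+1})_{i\mu}$ and $(\Sigma^j)_{ii'}=(M^{2j})_{ii'}$.

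*Decomposition of walks.* Fix distinct indices $e,f$ of $M$. Delete their rows and columns to get $B$. Let $r_e,r_f$ be columns $e,f$ with entries $e,f$ deleted. Then $M_{ef}$, $r_e$, $r_f$ and $B$ are independent.

Cut each walk from $e$ to $f$ at its visits to $\{e,f\}$. For $l\le2j+1$, this writes $(M^l)_{ef}$ as a fixed polynomial in three kinds of factors:

- the entry $M_{ef}$;
- the cross terms $\chi_k=r_e^\top B^kr_f$;
- the loops $r_e^\top B^kr_e$ and $r_f^\top B^kr_f$.

Here $0\le k\le l-2$. Each monomial contains a factor of one of the first two kinds, and all factors are bounded on $\mathcal E$. Hence, on $\mathcal E$,
$$(M^l)_{ef}=M_{ef}\,\Pi+O\Big(M_{ef}^2+\sum_k|\chi_k|\Big),\tag{8}$$
where $\Pi$ is a fixed polynomial in the loops.

*Cross terms.* If $\zeta$ has independent entries distributed as those of $\Xi$, then for every fixed vector $z$,
$$\mathbb E(\zeta\cdot z)^4=O\big(p^2\|z\|_2^4+p\|z\|_4^4\big).\tag{9}$$
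Condition on $B$ with $\|B\|\le2$. Then $\chi_k=\sigma^{-2}\zeta^\top B'\zeta'$, where $\zeta,\zeta'$ are independent vectors of this kind and $B'$ is a block of $B^k$. We have $\mathbb E\|B'\zeta'\|_2^4=O(p^2d^2)$. Applying (9) to each row gives $\mathbb E\|B'\zeta'\|_4^4=O(pd)$. Applying (9) once more,
$$\mathbb E\,\chi_k^4\mathbf 1_{\mathcal E}=O\big(\sigma^{-8}(p^4d^2+p^2d)\big)=o(p\sigma^{-4}),\tag{10}$$
because $\sigma^2\asymp pd\to\infty$ and $p\to0$.

*Loops.* A loop equals $\sigma^{-2}\zeta^\top B'\zeta$ for a diagonal block $B'$ of $B^k$. Given $B$ with $\|B\|\le2$, its variance is $O(\sigma^{-4}pd)=o(1)$. Its mean is $(1+o(1))\operatorname{tr}B'/(\sqrt n+\sqrt T)^2$.

On $\mathcal E$, the matrix $B^k$ padded with zeros differs from $M^k$ by a matrix of bounded rank and norm. So up to $O(1)$, $\operatorname{tr}B'$ equals $n$ or $T$ if $k=0$, equals $0$ if $k$ is odd, and equals $\operatorname{tr}\Sigma^{k/2}$ otherwise. By (P3), every loop converges in probability to a constant.

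*Parts (a) and (b).* Take $(e,f)=(i,\mu)$ and $l=2j+1$, and let $\alpha_j$ be the limit of $\Pi$. The variable $\Pi$ is independent of $\Xi_{i\mu}$ and bounded on $\mathcal E$. So for a constant $C$,
$$\mathbb E\,\Xi_{i\mu}^4(\Pi-\alpha_j)^4\mathbf 1_{\mathcal E}\le\mathbb E\,\Xi_{i\mu}^4\cdot\mathbb E\min\big((\Pi-\alpha_j)^4,C\big)=o(p).$$
Also $\sigma^4\,\mathbb EM_{ef}^8=O(p/\sigma^4)$. With (8) and (10), each term in (a) has expectation $o(p)$ on $\mathcal E$. The terms are identically distributed, so Markov's inequality gives (a).

For two features we have $M_{ef}=0$. The first sum in (b) therefore has expectation $o(n^2p\sigma^{-4})=o(n)$ on $\mathcal E$. Deleting a single index shows in the same way that $(\Sigma^j)_{ii}$ is a polynomial in loops. It converges to a constant and is bounded on $\mathcal E$, which gives the second claim in (b).

*Part (c).* Let $\Delta=\Sigma^j\Xi-\alpha_j\Xi$. By (a), (P1) and Hölder's inequality, $\langle\Delta,X\rangle=o(S)$. Since $\|\Delta\|_F^2=O(S)$, also $\langle\Delta,\Xi\rangle=o(S)$. But
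$$\langle\Delta,\Xi\rangle=\sigma^2\operatorname{tr}\Sigma^{j+1}-\alpha_j\|\Xi\|_F^2 .$$
Thus $\operatorname{tr}\Sigma^{j+1}/N\to\alpha_j$. By (P3), $\alpha_j>0$ and (c) holds. Finally, 1 is the largest point of the support of $\nu$, so the probability measures proportional to $t^j\,d\nu$ concentrate at 1. Hence $\rho_j\to1$. ∎

### A.5 Construction of wide models

**Lemma 5.** Suppose $m/m^*\to\infty$, and fix $g\in[0,1]$. There are models of width $m$ with
$$\|Y-gX\|_F^2=o(S),\qquad\|W\|_F^2=(g+o(1))N,\qquad\mathcal L/\mathcal L_0\le(1-gN/n)^2+o(1).$$

*Proof.* Fix $j\ge1$ and $\beta\in(0,1)$. Let $\Phi\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and set
$$G=\frac g{\alpha_j}\Sigma^j,\qquad W=\Phi G^{1/2},\qquad b=-p\bar v\,W^\top W\mathbf 1-2\beta\mathbf 1 .$$
Given the data, $\|W\|_F^2$ has mean $\operatorname{tr}G$ and variance at most $2(\operatorname{tr}G)^2/m$. By Lemma 4(c), $\|W\|_F^2=(g\rho_j+o(1))N$.

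On an input with centered version $\xi$, the preactivation is $G\xi+J-2\beta\mathbf 1$, where $J=(W^\top W-G)\xi$. For $z\ge0$ and real $e,e'$,
$$\big|[z+e+e'-2\beta]_+-z\big|\le[|e|-\beta]_++[|e'|-\beta]_++4\beta\,\mathbf 1_{z>0}.\tag{11}$$
We also use $[|e|-\beta]_+^2\le e^4/\beta^2$.

*Projection error.* By (P1) and (P2), with high probability $\|G\|=O(1)$ and $G_{ii}=O(\Sigma_{ii})=O(N/n)$ for all $i$. Suppose $\|\xi\|^2=O(pn)$. Then $J_i$ is an average of $m$ independent centered products of two Gaussians. The product of the two variances is $G_{ii}\,\xi^\top G\xi=O(pN)$. Since $pN\to\infty$, Bernstein's inequality gives a constant $c_1>0$ with
$$\Pr\nolimits_\Phi[|J_i|>t]\le2\exp\Big(-\frac{c_1m\beta t}{pN}\Big)\qquad(t\ge\beta).$$
As $m\gg pN\log(1/p)$, integration yields
$$\mathbb E_\Phi[|J_i|-\beta]_+^2=o(p).\tag{12}$$

*Training outputs.* By Lemma 4(a), the fourth powers of the entries of $G\Xi-gX$ sum to $o(S)$. By (P1), estimate (12) applies to every training sample. Use (11) with $z=gX_{i\mu}$, and Markov's inequality over $\Phi$. This gives
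$$\|Y-gX\|_F\le(C\beta+o(1))\sqrt S,$$
where $C$ depends only on the law of $v$.

*Test loss.* For a fresh input, write $(G\xi)_i=G_{ii}x_i+e_i$, where
$$e_i=\sum_{i'\ne i}G_{ii'}\xi_{i'}-p\bar vG_{ii}.$$
By (9) and Lemma 4(b), $\sum_i\mathbb E_xe_i^4=o(pn)$.

The condition $\|\xi\|^2=O(pn)$ fails with probability $e^{-\Omega(pn)}$. Even then $\mathbb E_\Phi J_i^2=O(n)$, and $ne^{-\Omega(pn)}=o(p)$ by (3). So (12) also holds after averaging over $x$. Now (11) with $z=G_{ii}x_i$, and Lemma 4(b) and (c), give
$$\sqrt{\mathcal L/\mathcal L_0}\le\Big(\frac1n\sum_i(1-G_{ii})^2\Big)^{1/2}+C\beta+o(1)=\Big|1-\frac{g\rho_jN}{n}\Big|+C\beta+o(1).$$

Taking $j$ large and $\beta$ small meets any fixed tolerance in all three claims, with high probability. Let the tolerance tend to zero slowly. ∎

### A.6 Proofs of Theorems 1–3

**Theorem 1.** For (a), take $R\ge2$. A model with $\hat{\mathcal L}=o(\mathcal L_0)$ either has $\|W\|_F^2>RN$ or is bounded with $c\to1$. In the second case (6) gives $\omega\ge1-o(1)$. Lemma 5 with $g=1$ attains this bound.

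For (b), Lemma 5 with $g=a$ gives $F\to(1-a)^2+\kappa a=1-a^2$. By (6), every term after $1-a^2$ in (7) is at least $-o(1)$. Hence $\inf F\to1-a^2$, and each of those terms tends to zero for a near-minimizer. So $c\to a$, $\omega\to a$ and $\|Y-aX\|_F^2=o(S)$. ∎

**Theorem 2.** First, $\|Q\|_F^2/N\to a$. The upper bound follows from (P2). The lower bound is trivial if $a=0$ and follows from (6) otherwise.

(a) Let $t_i=n\|w_i\|^2/N$ and $I=\{i:t_i<a\}$. Fix $\delta\in(0,1]$. Let $D_{ii}=1+\delta$ on $I$ and $D_{ii}=1$ elsewhere, and let $D'$ be the identity. Since $\|\bar Y-aX\|_F^2=o(S)$, (P1) shows that the left side of (5) is $a+a\delta|I|/n+o(1)$. The right side is at most
$$\frac{\|WD\|_F^2+\|Q\|_F^2}{2N}+o(1)=a+\Big(\delta+\frac{\delta^2}2\Big)\frac1n\sum_{i\in I}t_i+o(1).$$
Therefore $\frac1n\sum_i[a-t_i]_+\le a\delta/2+o(1)$. Since $\delta$ is arbitrary and the mean of the $t_i$ tends to $a$, we get $\frac1n\sum_i|t_i-a|\to0$. The same argument with the weights placed on $D'$ treats the memory vectors.

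(b) The sum in question is $\|W-W\Sigma\|_F^2$. The spectrum of $\Sigma$ lies in $[0,1+o(1)]$, where $(1-t)^2\le1-t+o(1)$. Hence
$$\|W-W\Sigma\|_F^2\le\|W\|_F^2-\|Q\|_F^2+o(N)=o(N).$$

(c) Let $P_\delta$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1-\delta$. By (b), $\|W-WP_\delta\|_F^2\le\delta^{-2}\,o(n)$. By (P3), $\operatorname{rank}P_\delta/\min(n,T)\to\nu([1-\delta,1])$, which tends to zero with $\delta$. Let $\delta\to0$ slowly, and take $V$ to be the column space of $WP_\delta$. ∎

**Theorem 3.** The lower bound follows from Lemma 3 and Theorem 1(b). The models of Lemma 5 with $g=a$ are near-minimizers and attain it. ∎

### A.7 Narrow models: proof of Theorem 4

Put $K=pN$ and $L=\log(1/p)$, so that $m=o(KL)$. We may assume $R\ge5$. Then, with high probability, every model with $\|W\|_F^2\le RN$ and $\hat{\mathcal L}\le\mathcal L_0$ is bounded. It suffices to show that $\langle X,Y\rangle=o(S)$ uniformly over bounded models. Fix $\varepsilon\in(0,1)$, and write $C_\varepsilon$ for constants that depend on it.

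*Trimming.* Write $Z_{i\mu}=f_i\cdot g_\mu+b'_i$, where
$$f_i=\sqrt\sigma\,(n/T)^{1/4}w_i,\qquad g_\mu=\sqrt\sigma\,(T/n)^{1/4}q^\mu .$$
The averages of $\|f_i\|^2$ and of $\|g_\mu\|^2$ are $O(\sigma N/\sqrt{nT})=O(\sqrt K)$. Keep the indices whose vectors have norm at most $r=C_\varepsilon K^{1/4}$. Choose $C_\varepsilon\ge1$ so that at most a fraction $\varepsilon$ of the rows, and of the columns, is discarded.

*Rounding.* Let $\delta=\varepsilon/(8r\sqrt L)$. Round each coordinate of each kept vector to a neighboring point of $\delta\mathbb Z$, independently and without bias. Since $m\le KL$, we have $\delta\sqrt m\le r$. So the rounded vectors $\tilde f_i,\tilde g_\mu$ have norm at most $2r$. Now
$$\tilde f_i\cdot\tilde g_\mu-f_i\cdot g_\mu=(\tilde f_i-f_i)\cdot g_\mu+\tilde f_i\cdot(\tilde g_\mu-g_\mu).$$
By Hoeffding's inequality, each term exceeds $\varepsilon/4$ in absolute value with probability at most $2e^{-2L}=2p^2$. Call a kept pair *bad* if its total error exceeds $\varepsilon/2$. Fix a rounding with at most $4p^2nT$ bad pairs, and define
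$$\mathcal B=\{(i,\mu)\text{ kept}:\ \tilde f_i\cdot\tilde g_\mu+b_i'>3\varepsilon/2\}.$$
Apart from bad pairs, $Y_{i\mu}>\varepsilon$ on $\mathcal B$, and $Y_{i\mu}\le2\varepsilon$ on the other kept pairs. Since $\|Y\|_F^2\le RS$, we have $|\mathcal B|\le C_\varepsilon pnT$.

*Counting.* By a volume comparison, the ball of radius $2r$ contains at most
$$\Big(\frac{13r}{\delta\sqrt m}\Big)^m=\Big(\frac{C_\varepsilon KL}m\Big)^{m/2}$$
points of $\delta\mathbb Z^m$. Given the rounded vectors, varying $b_i'$ produces at most $T+1$ subsets of row $i$. So $\mathcal B$ belongs to a family, independent of the data, of size at most
$$2^{n+T}(T+1)^n\Big(\frac{C_\varepsilon KL}m\Big)^{m(n+T)/2}=e^{o(pnTL)}.$$
Here we used $m=o(KL)$, $K(n+T)\le pnT$, and (3).

A fixed set of size at most $C_\varepsilon pnT$ contains at least $\varepsilon pnT$ nonzero entries of $X$ with probability at most
$$2^{C_\varepsilon pnT}p^{\varepsilon pnT}=e^{-(\varepsilon-o(1))pnTL}.$$
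By a union bound, with high probability no member of the family of that size does so.

*Conclusion.* An entry with $Y_{i\mu}>2\varepsilon$ lies in a discarded row or column, lies in $\mathcal B$, or is bad. By (P1) and the last step, these entries contribute $O(\varepsilon S)$ to $\|X\|_F^2$. The Cauchy–Schwarz inequality gives
$$\langle X,Y\rangle\le O(\sqrt{\varepsilon S})\,\|Y\|_F+2\varepsilon\sum_{i,\mu}X_{i\mu}=O(\sqrt\varepsilon\,S),$$
with constants independent of $\varepsilon$. Thus $\|Y-X\|_F^2\ge(1-o(1))S$.

It follows that $F\ge1+\kappa\omega-o(1)$ for bounded models, while the zero model has $F\to1$. Hence $\inf F\to1$, and near-minimizers have $\omega\to0$. Lemma 3 then gives $\mathcal L\ge(1-o(1))\mathcal L_0$. ∎
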